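# Which Variables Does the Derivative-Penalized Support Vector Machine Select?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable can matter for classification by changing the conditional class probability, or by changing the Bayes rule. We show that the support vector machine (SVM) with derivative-induced regularization generally targets neither set of variables, and we determine the set that it does target. As the penalty vanishes, the population solution keeps every variable that moves the decision boundary or changes the slope of the class probability across it. For almost every choice of weights, an explicit group lasso problem on the boundary decides exactly which other variables are kept. With independent covariates, variables acting at second order face a sharp threshold, and variables acting at higher order are removed, however strong their effect. We also find the asymptotics of all derivative norms, and the growth of the weights needed to recover the variables of the Bayes rule. Under suitable tuning, the thresholded kernel estimator is selection consistent for the new target.

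**Key words and phrases:** Classification, decision boundary, hinge loss, irrepresentable condition, obstacle problem, variable selection.

## 1. Introduction

Let $x=(x^1,\ldots,x^p)$ be a covariate vector with label $y\in\{-1,1\}$, and write $\eta(x)=P(y=1\mid x)$. Variable selection has two natural targets. One is the set $\mathcal A^*$ of variables on which $\eta$ depends. The other is the subset $\mathcal A_0$ on which the Bayes rule $\operatorname{sign}(\eta-1/2)$ depends. They differ whenever a variable affects the reliability of the label without affecting the best prediction.

In the literature, Rosasco et al. (2013) select variables in regression by penalizing the $L^2$-norms of partial derivatives. He, Lv and Wang (2020) combine this penalty with the hinge loss and prove a sure screening property. They connect their target to $\mathcal A^*$ by a chain rule, which requires the risk minimizer to be a nondegenerate function of $\eta$. Kang and Shin (2021) obtain selection consistency for a gradient-based method with the logistic and squared hinge losses. He, Ge and Feng (2019) obtain it for thresholded kernel gradients under a family of losses that includes the hinge. For the linear SVM, see Rocha, Wang and Yu (2009) and Zhang et al. (2016).

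The nonlinear hinge-loss results above assume that the risk has a minimizer in a smooth reproducing kernel Hilbert space (RKHS). However, the hinge risk is minimized by the Bayes rule itself (Lin (2002)). For a universal kernel, the assumption therefore fails as soon as $\eta$ crosses $1/2$ inside the support. Moreover, every set containing $\mathcal A_0$ gives the same minimal hinge risk, so the risk alone cannot decide which set is selected.

In this paper, we ask which variables the method selects when the classes do meet. One might expect $\mathcal A_0$, because the hinge loss does not estimate probabilities (Bartlett and Tewari (2007)). The answer is a third set $\mathcal A^H$. It is determined by the derivatives of $\eta$ up to order two, and of the covariate density up to order one, on the decision boundary. The characterization allows curved boundaries and dependent covariates, and gives exact zeros in the population problem. To our knowledge, the question has not been studied before.

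Several tools are borrowed. The transition-layer analysis is in the spirit of Modica (1987) and Anzellotti and Baldo (1993), with convergence under varying measures as in Hutchinson (1986). The quadratic barrier and the second-derivative identity are classical (Caffarelli (1998); Grisvard (1985)). Exact zeros are certified through a restricted problem, as for the lasso and group lasso (Zhao and Yu (2006); Bach (2008)).

Section 2 defines $\mathcal A^H$, and Section 3 states the results. Section 4 gives examples in closed form, and Section 5 concludes. All proofs are in the Appendix.

## 2. Proposed Framework

### 2.1. Derivative-penalized SVM

Let $x$ have density $\rho$ on $\mathcal X=[0,1]^p$, with $p$ fixed. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and $\|\cdot\|_n$ for the empirical norm of an i.i.d. sample. Given a kernel $K$ and weights $\pi_l>0$, the estimator of He, Lv and Wang (2020) is
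$$
\hat f=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n(1-y_if(x_i))_++\lambda_0\|f\|_K^2+\lambda\sum_{l=1}^p\pi_l\|\partial_lf\|_n. \tag{2.1}
$$
Their implementation truncates the derivative norms at $\lambda$, and so selects $\hat{\mathcal A}=\{l:\|\partial_l\hat f\|_n>\lambda\}$.

When $\mathcal H_K$ is rich and the derivative penalty dominates the RKHS penalty, the population criterion is
$$
J(f)=E(1-yf(x))_++\lambda\sum_{l=1}^p\pi_l\|\partial_lf\|,\qquad f\in H^1(\mathcal X). \tag{2.2}
$$
Put $m=2\eta-1$ and $\Gamma=\{x\in\mathcal X:m(x)=0\}$. The following assumption is in force throughout.

**Assumption 1.** *The functions $\rho$ and $\eta$ belong to $C^\infty(\mathcal X)$, with $\rho>0$ and $0<\eta<1$. The set $\Gamma$ is nonempty, and at each $x\in\Gamma$ some $j$ satisfies $0<x^j<1$ and $\partial_jm(x)\ne0$.*

Thus $\Gamma$ is a regular level set that meets the faces of the cube transversally.

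Truncating $f$ to $[-1,1]$ lowers $J$ unless $|f|\le1$ already, in which case the risk equals $1-\langle m,f\rangle$. Minimizers exist by weak compactness. We let $f_\lambda$ denote any minimizer, and write $\mathcal A(f)=\{l:\|\partial_lf\|>0\}$.

### 2.2. Order of a variable

Define the *order* of $x^l$ by
$$
k_l=\sup\{k\in\{0,1,2,\ldots\}:\ |\partial_lm|\le C|m|^k\text{ on }\mathcal X\text{ for some }C\},
$$
and let $\mathcal A_k=\{l:k_l\le k\}$. The variables of order zero are those of the Bayes rule, and all other coordinate directions are tangent to $\Gamma$. A variable of order one changes the slope of $\eta$ across $\Gamma$, at the rate $q_l=\partial_lm/m$, which equals $\partial_l\log|\nabla\eta|$ on $\Gamma$. Noninformative variables have infinite order.

A heuristic calculation suggests why the order matters. If $f$ passes from $-1$ to $1$ in a layer of width $w$, its excess risk is of order $w^2$ and its penalty is of order $\lambda w^{-1/2}$. Accordingly, we set
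$$
w=\lambda^{2/5}.
$$
Letting $f$ vary by $\epsilon$ along $x^l$ within the layer gains about $\epsilon w^{k_l+1}$ in risk, and costs about $\epsilon\lambda w^{1/2}=\epsilon w^3$. Order two should therefore be critical.

### 2.3. Boundary formulation

Let $d\nu=\rho\,d\sigma/|\nabla m|$, where $\sigma$ is surface measure on $\Gamma$. Let $(\theta_j)_{j\in\mathcal A_0}$ be the unique positive minimizer of
$$
\sum_{j\in\mathcal A_0}\frac{\pi_j^2}{2\theta_j}+\frac35\int_\Gamma h^2d\nu,\qquad\text{where } h=\Big(3\sum_{j\in\mathcal A_0}\theta_j(\partial_jm)^2\Big)^{1/3}. \tag{2.3}
$$
Equip $\mathbb R\times\Gamma$ with the measure $d\omega=h\,dt\,d\nu$, and write $\|\cdot\|_\omega$ for its $L^2$-norm. Let $\Phi(t)=(3t-t^3)/2$ for $|t|\le1$, and $\Phi(t)=\operatorname{sign}t$ otherwise. For $j\in\mathcal A_1$, define
$$
Z_j=\begin{cases}h^{-1}\partial_jm\,\Phi'(t),&k_j=0,\\ q_j\,t\,\Phi'(t)/3,&k_j=1,\end{cases}\qquad V_j=\frac{Z_j}{\|Z_j\|_\omega}.
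$$

For a set $S$ of variables, let $P_S$ be conditional expectation given $x_S$, let $\rho_S$ be the density of $x_S$, and let $m_S=P_Sm$. Write $\bar m=m_{\mathcal A_1}$, and set
$$
\ell_j^S=\partial_j\log(\rho/\rho_S)\quad(j\in S),\qquad b_S=(m-m_S)/\bar m^2\quad(S\supseteq\mathcal A_1).
$$
Both functions are smooth on $\mathcal X$. The *boundary residual* is
$$
R=b_{\mathcal A_1}h^2t^2\,1_{\{|t|<1\}}+\sum_{j\in\mathcal A_1}\pi_j\ell_j^{\mathcal A_1}V_j. \tag{2.4}
$$
Its first term records second-order effects on $\eta$. Its second term records dependence among the covariates.

Let $\mathbb H$ consist of the $G\in L^2(\omega)$ that vanish for $|t|\ge1$ and have $\partial_tG$ and $\partial_lG$, $l\notin\mathcal A_1$, in $L^2(\omega)$. The functional
$$
\mathcal J(G)=\int\Big(\frac h6(\partial_tG)^2-RG\Big)d\omega+\sum_{l\notin\mathcal A_1}\pi_l\|\partial_lG\|_\omega \tag{2.5}
$$
is strictly convex and coercive on $\mathbb H$. Denote its minimizer by $G^*$, and define
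$$
\mathcal A^H=\mathcal A_1\cup\{l\notin\mathcal A_1:\partial_lG^*\ne0\}.
$$
We call the weights *regular* if, for some $c\in(0,1)$, multiplying all weights outside $\mathcal A^H$ by $c$ leaves $\mathcal A^H$ unchanged.

## 3. Statistical Properties

We begin with the derivative norms, which the method uses to measure importance.

**Theorem 1.** *For fixed weights, as $\lambda\to0$,*
$$
\begin{aligned}
\lambda^{1/5}\|\partial_lf_\lambda\|&\to\pi_l/\theta_l&&\text{if }k_l=0,\\
\lambda^{-1/5}\|\partial_lf_\lambda\|&\to\Big(\frac4{105}\int_\Gamma q_l^2h\,d\nu\Big)^{1/2}>0&&\text{if }k_l=1,\\
\lambda^{-3/5}\|\partial_lf_\lambda\|&\to\|\partial_lG^*\|_\omega&&\text{if }k_l\ge2.
\end{aligned}
$$
*The limits are continuous in the weights.*

Theorem 1 shows that all of $\mathcal A^H$ is selected for small $\lambda$. The next theorem shows that the remaining derivatives are exactly zero.

**Theorem 2.** *Lebesgue-almost every weight vector is regular. For regular weights,*
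$$
\mathcal A(f_\lambda)=\mathcal A^H\quad\text{for all sufficiently small }\lambda.
$$

In particular, changing $\eta$ away from $\Gamma$, while preserving the Bayes rule, has no effect on the limiting selection. With one undecided variable, the criterion reduces to a single number.

**Corollary 1.** *Suppose that $l$ is the only index outside $\mathcal A_1$, and let*
$$
\kappa=\Big\|\rho^{-1}\int_0^{x^l}R\rho\,dx^l\Big\|_\omega.
$$
*For all small $\lambda$, the variable $x^l$ is selected if $\kappa>\pi_l$, and is removed if $\kappa<\pi_l$.*

This resembles an irrepresentable condition. Here, however, the signal and the covariate dependence enter at the same order, and both are evaluated only on $\Gamma$.

An informative variable can also be absent from the entire regularization path. When $x^l$ is independent of the other covariates, let $\rho_l$ be its density, let $P_{-l}$ integrate it out, and put
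$$
M_l=\rho_l^{-1}\int_0^{x^l}(m-P_{-l}m)\rho_l\,dx^l.
$$

**Proposition 1.** *Suppose that $x^l$ is independent of the other covariates, that $|M_l|\le\epsilon m^2$, and that $3\epsilon\sum_j\pi_j\|\partial_jm\|_\infty<\pi_l$. Then $l\notin\mathcal A(f_\lambda)$ for every $\lambda>0$.*

This cannot happen with the logistic or squared loss, for which omitting an informative variable costs a fixed amount of risk. We next let the weights vary.

**Theorem 3.** *Let the weights depend on $\lambda$, with $\pi_j\asymp1$ for $j\in\mathcal A_0$. The following hold for all small $\lambda$.*

*(i) If $\lambda^{2/5}\pi_l\to\infty$ for all $l\notin\mathcal A_0$, then $\mathcal A(f_\lambda)=\mathcal A_0$. If $\lambda^{2/5}\pi_l\to0$ for all $l$ of order one, then $\mathcal A(f_\lambda)\supseteq\mathcal A_1$.*

*(ii) If the covariates are independent, $\beta>1$, and $\pi_l\asymp\lambda^{2(\beta-2)/5}$ for all $l\notin\mathcal A_0$, then*
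$$
\{l:k_l<\beta\}\subseteq\mathcal A(f_\lambda)\subseteq\{l:k_l\le\beta\}.
$$

Fixed weights correspond to $\beta=2$, so independence gives $\mathcal A_1\subseteq\mathcal A^H\subseteq\mathcal A_2$.

Finally, we return to the estimator (2.1).

**Assumption 2.** *The kernel $K$ is twice continuously differentiable, and $\mathcal H_K$ is dense in $H^1(\mathcal X)$.*

Define
$$
a_K(\delta)=\sup_{\|u\|_{H^2}\le1}\ \inf_{g\in\mathcal H_K}\big(\|u-g\|_{H^1}+\delta\|g\|_K\big).
$$
The unit ball of $H^2$ is compact in $H^1$, so $a_K(\delta)\to0$ as $\delta\to0$.

**Theorem 4.** *Let Assumption 2 hold, and let the weights be fixed. Suppose that, as $n\to\infty$,*
$$
\lambda_0,\lambda\to0,\qquad a_K(\lambda_0^{1/2})=o(\lambda^{13/5}),\qquad n\lambda_0^2\lambda^4\to\infty.
$$
*Then the limits in Theorem 1 hold in probability for $\|\partial_l\hat f\|_n$. If the weights are regular, then $P(\hat{\mathcal A}=\mathcal A^H)\to1$.*

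For the Gaussian kernel, one may take $\lambda_0=n^{-1/4}$ and let $\lambda$ decrease slowly enough. For a Matérn kernel with $\mathcal H_K=H^s$ and $s>\max\{2,1+p/2\}$, extension and mollification at scale $\varepsilon$ give $a_K(\delta)\le C(\varepsilon+\delta\varepsilon^{2-s})$. Then $\lambda_0=n^{-1/4}$ and $\lambda=n^{-\alpha}$ are admissible for $0<\alpha<5/(104(s-1))$. These rates have not been optimized.

## 4. Analytical Examples

Let $p=2$, $\pi_1=\pi_2=1$, and $z_j=x^j-1/2$. In every example, the Bayes rule is $\operatorname{sign}z_1$.

*Example 1.* Let $x$ be uniform and $\operatorname{logit}\eta=z_1\exp(az_2z_1^{k-1})$, with $a\ne0$. The second variable is informative and has order $k$. Theorem 3 and Example 2 below give the following outcomes for small $\lambda$.

| Order | Second variable |
|---|---|
| $k=1$ | selected for every $a\neq0$ |
| $k=2$ | selected if $a^2>80$, removed if $a^2<80$ |
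| $k\ge3$ | removed for every $a$ |

*Example 2.* Take $k=2$, allow any real $a$, and let $\rho\propto\exp(dz_1z_2)$. On $\Gamma$, the density is a constant $\rho_0$, and
$$
d\nu=2\rho_0\,dz_2,\qquad h^5=\frac{15}{32\rho_0},\qquad b_{\mathcal A_1}=2az_2,\qquad \ell_1^{\mathcal A_1}=d\,z_2.
$$
Thus $R=z_2(aW+dV_1)$, where $W=2h^2t^21_{\{|t|<1\}}$. Integration gives $\|W\|_\omega^2=3/2$ and $\langle W,V_1\rangle_\omega=1/2$. Since $\int_{-1/2}^{1/2}(z^2-1/4)^2dz/4=1/120$,
$$
\kappa^2=\frac{3a^2+2ad+2d^2}{240}.
$$
The second variable is therefore removed inside the ellipse $3a^2+2ad+2d^2=240$, and selected outside it. When $a=0$ and $d^2>120$, a noninformative variable is selected. Hence neither inclusion between $\mathcal A^H$ and $\mathcal A^*$ holds in general.

*Example 3.* Let $x$ be uniform and $m=z_1+z_2z_1^2$. Then $M_2=z_1^2(z_2^2-1/4)/2$. The identity
$$
\tfrac4{15}(1-|z_2|/2)^2-(1/4-z_2^2)=(1-8|z_2|)^2/60
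$$
gives $|M_2|\le2m^2/15$. Also, $\sum_j\|\partial_jm\|_\infty=7/4$. By Proposition 1, this informative variable is not selected at any $\lambda>0$.

## 5. Conclusion

When the classes meet, the derivative-penalized SVM selects variables according to their effect on the transition layer of its solution. This yields the target $\mathcal A^H$. Heavier weights on the variables outside the Bayes rule reduce the target to $\mathcal A_0$, with the transition at order $\lambda^{-2/5}$.

Theorem 4 concerns the thresholded rule, in fixed dimension, with the derivative penalty dominant. We make no claim about exact zeros of the untruncated kernel estimator, or about tuning under which the RKHS penalty determines the layer. For the null set of irregular weights, our general results give only the inclusion $\mathcal A(f_\lambda)\supseteq\mathcal A^H$.

## A. Appendix

### A.1. Computational details

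Positive constants $c$ and $C$ do not depend on $\lambda$. We write $\rho(U)=P(x\in U)$, and $f_S$ for any minimizer of $J$ among functions of $x_S$. A *layer* is a set $\{|m|\le Cw\}$.

**Geometry.** By Assumption 1, finitely many neighborhoods in $\mathcal X$ cover $\Gamma$, each of which becomes an interval times a box when one coordinate $x^j$, $j\in\mathcal A_0$, is replaced by $m$. A smooth function vanishing on $\Gamma$ is therefore a smooth multiple of $m$. In particular, for finite $k\le k_l$, the function $\partial_lm/m^k$ is smooth, and it vanishes identically on $\Gamma$ exactly when $k<k_l$.

If $k_l=0$, then $m$ changes sign along some line in direction $l$. If $k_l\ge k\ge1$, Gronwall's inequality shows that $m$ changes along such a line by a bounded positive factor, and hence by $O(|m|^k)$. Thus $m_S/m$ is smooth and positive for $S\supseteq\mathcal A_0$, and $m-m_S=O(m^2)$ for $S\supseteq\mathcal A_1$.

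It follows that $\nabla m=\nabla\bar m$ on $\Gamma$. So $h$, $|\nabla m|$ and the $V_j$ depend on $x\in\Gamma$ only through $x_{\mathcal A_1}$. For $S\supseteq\mathcal A_1$, the operator $P_S$ is then also an orthogonal projection in $L^2(\omega)$. Differentiation under the integral and the Poincaré inequality give, for $j\in S$,
$$
\partial_jP_Su=P_S(\partial_ju+\ell_j^Su),\qquad P_S\ell_j^S=0,\qquad\|u-P_Su\|\le C\sum_{l\notin S}\|\partial_lu\|. \tag{A.1}
$$
If $u$ vanishes outside a layer, one-dimensional integration in each of the above neighborhoods gives
$$
\|u\|\le C\sum_{j\in\mathcal A_0}\|w\partial_ju\|. \tag{A.2}
$$

**Convergence in the layer.** Extend $h$ to $\mathcal X$ by $h^3=3\sum_{j\in\mathcal A_0}\theta_j(\partial_j\bar m)^2+\bar m^2>0$. Put $\tau=\bar m/h$ and $[\psi](x)=\psi(\tau(x)/w,x)$. Changing variables gives
$$
w^{-1}\int[\psi]\,d\rho\to\int\psi\,d\omega
$$
for bounded, compactly supported $\psi$ that is continuous except possibly at $t=\pm1$.

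Suppose that $u=u_w$ vanishes outside a layer and $\|u\|=O(w^{1/2})$. Write $u\rightharpoonup G$ if
$$
w^{-1}\langle u,[\psi]\rangle\to\langle G,\psi\rangle_\omega
$$
for all test functions $\psi\in C_c^\infty(\mathbb R\times(0,1)^p)$. Write $u\Rightarrow G$ if, in addition, $w^{-1/2}\|u\|\to\|G\|_\omega$. In that case $w^{-1/2}\|u-[\psi]\|\to\|G-\psi\|_\omega$.

Since test functions are dense in $L^2(\omega)$, the usual Hilbert space arguments apply. Weak limits exist along subsequences, and the scaled norms are weakly lower semicontinuous. Strong limits can be added, or multiplied by $[\psi]$ for continuous $\psi$. Scaled inner products of a weakly and a strongly convergent sequence converge.

Integration by parts against $[\psi]$ identifies derivatives. If $u\rightharpoonup G$, and the left sides below have norm $O(w^{1/2})$, then
$$
w\partial_ju\rightharpoonup h^{-1}\partial_jm\,\partial_tG\quad(j\in\mathcal A_0),\qquad\partial_lu\rightharpoonup\partial_lG\quad(l\notin\mathcal A_1). \tag{A.3}
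$$

**The profile.** The function in (2.3) is coercive and strictly convex in $(\log\theta_j)_j$. Since $\int\Phi'^2dt=12/5$, its first-order conditions say that $\|Z_j\|_\omega=\pi_j/\theta_j$ for $j\in\mathcal A_0$.

If $k_j=1$, then $\partial_j\partial_i\bar m=q_j\partial_i\bar m$ on $\Gamma$. Hence $\partial_jh/h=2q_j/3$ and $\partial_j\tau/\tau=q_j/3$ there. Also, $\|Z_j\|_\omega^2=(4/105)\int q_j^2h\,d\nu$.

Set $F=\Phi(\tau/w)$ and $U_0=\{|\tau|<w\}$. Then $w\partial_jF\Rightarrow Z_j$ if $k_j=0$, $\partial_jF\Rightarrow Z_j$ if $k_j=1$, and $\partial_jF=0$ otherwise.

### A.2. Technical proofs

For a function $f$ and $j\in\mathcal A(f)$, write
$$
U=\{|f|<1\},\quad v_j=\frac{\partial_jf}{\|\partial_jf\|},\quad\mu_j=\frac{\lambda\pi_j}{\|\partial_jf\|},\quad D_j(u)=\|\partial_ju\|-\langle v_j,\partial_ju\rangle.
$$
Expanding squares gives
$$
2\|\partial_ju\|D_j(u)=\big\|\partial_ju-\|\partial_ju\|v_j\big\|^2,\qquad 2\|\partial_jf\|D_j(u)\le\|\partial_j(u-f)\|^2. \tag{A.4}
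$$

**Lemma 1.** *Let $f=f_S$ satisfy $\mathcal A(f)=S\supseteq\mathcal A_0$. Then $f\in H^2$, and $f=\operatorname{sign}m$ almost everywhere off $U$. For $\phi\in H^1$ depending only on $x_S$, and for $j\in S$,*
$$
\sum_{i\in S}\mu_i\langle\partial_if,\partial_i\phi\rangle=\langle m_S1_U,\phi\rangle, \tag{A.5}
$$
$$
\sum_{i\in S}\mu_i\|\partial_i\partial_jf\|^2=\Big\langle\partial_jm_S+\lambda\sum_{i\in S}\pi_iv_i\,\partial_i\partial_j\log\rho_S,\ \partial_jf\Big\rangle. \tag{A.6}
$$
*Let $r=(m-m_S)1_U+\lambda\sum_{j\in S}\pi_j\ell_j^Sv_j$. Then $P_Sr=0$, and for $u\in H^1$ with $|u|\le1$,*
$$
J(u)-J(f)=\int_{U^c}|m||u-f|\,d\rho+\lambda\sum_{j\in S}\pi_jD_j(u)+\lambda\sum_{l\notin S}\pi_l\|\partial_lu\|-\langle r,u\rangle. \tag{A.7}
$$

**Proof of Lemma 1.** Work first on $[0,1]^S$. The penalty is differentiable at $f$, and the risk is convex and Lipschitz in $L^1$. So the left side of (A.5) equals $\langle\xi,\phi\rangle$, where $-\xi(x)$ is a subgradient of the conditional hinge risk at $f(x)$. Thus $|\xi|\le1$, $\xi=m_S$ on $U$, and $(m_S-\xi)f\ge0$ off $U$.

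Even reflection in the faces gives a uniformly elliptic equation on a torus, with Lipschitz coefficients and bounded right side. Its solution lies in $H^2$, and its first and second derivatives vanish almost everywhere on each level set (Gilbarg and Trudinger (2001), Theorem 8.8 and Lemma 7.7). With $L_iu=\rho_S^{-1}\partial_i(\rho_S\partial_iu)$, it follows that $\xi=-\sum_i\mu_iL_if$ vanishes off $U$. This proves (A.5) and the sign assertion.

For finite cosine sums, two integrations by parts give
$$
\langle L_iu,L_ju\rangle=\|\partial_i\partial_ju\|^2-\langle\partial_iu\,\partial_i\partial_j\log\rho_S,\partial_ju\rangle.
$$
The cosine series of $f$ converges in $H^2$, so this holds for $u=f$. Multiply by $\mu_i$ and sum over $i$. Since $L_jf=0$ off $U$, the left side becomes $-\langle m_S,L_jf\rangle=\langle\partial_jm_S,\partial_jf\rangle$. This is (A.6).

Finally, put $\phi=u-f$. The risk changes by $-\langle m,\phi\rangle$, and $\|\partial_ju\|-\|\partial_jf\|=D_j(u)+\langle v_j,\partial_j\phi\rangle$. Applying (A.5) to $P_S\phi$ and using (A.1) gives
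$$
\lambda\sum_{j\in S}\pi_j\langle v_j,\partial_j\phi\rangle=\langle m1_U-r,\phi\rangle.
$$
Also, $P_Sr=0$ by (A.1), so $\langle r,f\rangle=0$. Since $-m\phi=|m||\phi|$ off $U$, (A.7) follows. ∎

**Lemma 2.** *Suppose that the weights in $\mathcal A_0$ converge to positive limits, from which $\theta$ is computed, and that $w\pi_l\to0$ whenever $k_l=1$. Let $f=f_S$, with $S\supseteq\mathcal A_1$.*

*(a) We have $f=\operatorname{sign}m$ outside a layer, and $f-F\Rightarrow0$. For $j\in\mathcal A_0$, $w\partial_jf\Rightarrow Z_j$ and $\mu_j/w^3\to\theta_j$.*

*(b) If $k_j=1$, then $w^{-1}\langle\partial_jf,[\psi]\rangle\to\langle Z_j,\psi\rangle_\omega$ for every test function. In particular, $\|\partial_jf\|\ge cw^{1/2}$.*

*(c) If all weights are bounded, then $\rho(U\triangle U_0)=o(w)$.*

**Proof of Lemma 2.** Let $\mu_j^F$ and $D_j^F$ be the quantities associated with $F$. For $j\in\mathcal A_0$, we have $\mu_j^F/w^3\to\theta_j$. Since $\Phi''=-3t$ on $(-1,1)$,
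$$
-\sum_{j\in\mathcal A_0}\mu_j^F\rho^{-1}\partial_j(\rho\partial_jF)=(m+o(w))1_{U_0}
$$
uniformly. Integrate against $f-F$, which is bounded by two. The boundary terms are $O(w^3)$, because $U_0\cap\partial\mathcal X$ has surface measure $O(w)$. The penalties of $F$ outside $\mathcal A_0$ total $o(w^2)$. Therefore $J(f)\le J(F)$ implies
$$
\int_{U_0^c}|m||f-F|\,d\rho+\lambda\sum_{j\in\mathcal A_0}\pi_jD_j^F(f)=o(w^2). \tag{A.8}
$$

Fix $j\in\mathcal A_0$. Since $J(F)$ exceeds the minimal hinge risk by $O(w^2)$, the ratio $c_j=\|\partial_jf\|/\|\partial_jF\|$ is bounded. By (A.4) and (A.8), $\|\partial_jf-c_j\partial_jF\|=o(w^{-1/2})$.

Choose a test function $\psi$ that is constant in $t$ on $[-1,1]$ and has $\langle Z_j,\psi\rangle_\omega\ne0$. The function $\partial_j(\rho[\psi])$ is bounded on $U_0$ and is $O(1/w)$ elsewhere, while (A.8) gives $\int_{U_0^c}|f-F|\,d\rho=o(w)$. Integration by parts then yields $\langle\partial_j(f-F),[\psi]\rangle\to0$. As $\langle\partial_jF,[\psi]\rangle$ has a nonzero limit, $c_j\to1$. Thus $\|w\partial_j(f-F)\|=o(w^{1/2})$ and $\mu_j/w^3\to\theta_j$.

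We may now replace $S$ by $\mathcal A(f)\supseteq\mathcal A_0$, passing to subsequences on which this set is constant, and apply Lemma 1. For $x_0\in\mathcal X$, put
$$
B(x)=2w^{-2}\sum_{j\in\mathcal A_0}(x^j-x_0^j)^2,\qquad\phi=(1-f-B)_+.
$$
The outward normal derivative of $B$ on $\partial\mathcal X$ is nonnegative, and $\sum_j\mu_jL_jB\le C_1w$. If $m(x_0)>Cw$ with $C$ large, then $m_S>C_1w$ on $\{B\le2\}$. By the sign assertion of Lemma 1, $\{\phi>0\}\subseteq U$ up to a null set. So (A.5) gives
$$
\langle m_S,\phi\rangle=\sum_j\mu_j\langle\partial_jf,\partial_j\phi\rangle\le-\sum_j\mu_j\langle\partial_jB,\partial_j\phi\rangle\le C_1w\int\phi\,d\rho.
$$
Hence $\phi=0$. Letting $x_0$ range over a countable dense set gives $f=1$ almost everywhere on $\{m>Cw\}$. The negative side is symmetric. Now (A.2) gives $f-F\Rightarrow0$, which completes (a).

If $k_j=1$, then $\partial_j(\rho[\psi])$ is bounded. Integration by parts and (a) give $\langle\partial_j(f-F),[\psi]\rangle=o(w)$. This proves (b), and shows that $S=\mathcal A(f)\supseteq\mathcal A_1$.

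For (c), $f-F\Rightarrow0$ implies $\rho(U_0\setminus U)=o(w)$. Take $\phi=m_S$ in (A.5). Each term with $i\notin\mathcal A_0$ is at most $C\lambda\|m1_U\|=O(w^4)$ in absolute value. Thus
$$
w^{-3}\int_Um_S^2\,d\rho\to\sum_{j\in\mathcal A_0}\theta_j\langle Z_j,\partial_jm\rangle_\omega=\frac23\int h^3d\nu=\lim w^{-3}\int_{U_0}m_S^2\,d\rho.
$$
Since $|m_S|\ge cw$ off $U_0$, we obtain $\rho(U\setminus U_0)=o(w)$. ∎

**Proof of Theorem 1.** We allow all weights to converge to positive limits, from which (2.5) is computed. Continuity of the limits then follows by a diagonal argument.

For $S\supseteq\mathcal A_1$, let $\mathbb H_S$ consist of the elements of $\mathbb H$ that depend only on $(t,x_S)$, and let $G_S$ minimize $\mathcal J$ there. We prove that
$$
\partial_jf_S\Rightarrow Z_j\quad(k_j=1),\qquad w^{-1}\partial_lf_S\Rightarrow\partial_lG_S\quad(k_l\ge2). \tag{A.9}
$$
Together with Lemma 2(a), the case $S=\{1,\ldots,p\}$ gives the theorem. Write $\bar f=f_{\mathcal A_1}$ and $P=P_{\mathcal A_1}$. Unless indicated otherwise, $U$, $r$, $v_j$, $\mu_j$ and $D_j$ refer to $\bar f$.

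*Step 1: the residual.* Let $k_j=1$ and $g=\partial_j\bar f$. By (A.2) and (A.6),
$$
cw\|g\|^2\le\sum_{i\in\mathcal A_0}\mu_i\|\partial_ig\|^2\le\langle\partial_j\bar m,g\rangle+C\lambda\|g\|\le Cw^{3/2}\|g\|.
$$
So $g$ and the $w\partial_ig$ have norm $O(w^{1/2})$, and $g\rightharpoonup Z_j$ by Lemma 2(b). Dividing the middle inequality by $w^2$ gives
$$
\limsup\sum_{i\in\mathcal A_0}\theta_iw^{-1}\|w\partial_ig\|^2\le\langle q_jht,Z_j\rangle_\omega=\int\frac h3(\partial_tZ_j)^2d\omega.
$$
The equality holds because $-(h/3)\partial_t^2Z_j=q_jht$ on $(-1,1)$.

The right side is also the lower bound given by (A.3) and lower semicontinuity. Hence each $w\partial_ig$ converges strongly, to the same limit as $w\partial_i[Z_j]$. Applying (A.2) to $g-[Z_j]$ gives $g\Rightarrow Z_j$.

Consequently, $w^{1/2}v_j\Rightarrow V_j$ for all $j\in\mathcal A_1$. With Lemma 2(c), this gives $w^{-2}r\Rightarrow R$.

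*Step 2: upper bound.* Let $G(t,x_S)$ be smooth, with compact support in $|t|<1$. Such functions are dense in $\mathbb H_S$, because $\Gamma$ is a product in the variables outside $\mathcal A_1$. Put $g=G(\Phi^{-1}(\bar f),x)$ on $U$, and $g=0$ elsewhere. This is a smooth function of $(\bar f,x)$. For small $w$, the function $u=\bar f+wg$ satisfies $|u|\le1$.

By Lemma 2(a) and the chain rule, $g\Rightarrow G$, and the convergences in (A.3) are strong for $g$. For $k_j=1$, we have $\|\partial_jg\|=O(w^{1/2})$ and $\mu_j=O(w^2)$. By (A.4), $\lambda\pi_jD_j(u)\le\mu_j\|w\partial_jg\|^2/2$, which is $O(w^5)$ when $k_j=1$. Substituting in (A.7), and then taking the infimum over $G$, gives
$$
\limsup w^{-4}\{J(f_S)-J(\bar f)\}\le\mathcal J(G_S). \tag{A.10}
$$

*Step 3: lower bound.* Let $f=f_S$ and $g=(f-Pf)/w$, which vanishes outside a layer. Put $X^2=w^{-1}\sum_{j\in\mathcal A_0}\|w\partial_jg\|^2$. By (A.2), $\|g\|\le Cw^{1/2}X$. Since $Pv_j=v_j$, (A.4) and (A.1) give
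$$
2\|\partial_jf\|D_j(f)\ge\|(I-P)\partial_jf\|^2=\|w\partial_jg+wP(\ell_j^{\mathcal A_1}g)\|^2.
$$
By Lemma 2(a), it follows that
$$
w^{-4}\lambda\sum_{j\in\mathcal A_0}\pi_jD_j(f)\ge\frac12\sum_{j\in\mathcal A_0}\theta_jw^{-1}\|w\partial_jg\|^2-o(1)X^2. \tag{A.11}
$$
Also, $|\langle r,f\rangle|=w|\langle r,g\rangle|\le Cw^4X$. Since $J(f)\le J(\bar f)$, (A.7) shows that $X$ is bounded and that each nonnegative term in (A.7) is $O(w^4)$.

For $l\notin\mathcal A_1$, we have $\partial_lf=w\partial_lg$, so $\|\partial_lg\|=O(w^{1/2})$. Along a subsequence, $g\rightharpoonup G$, with derivatives given by (A.3). Because $g=(I-P)(f-\bar f)/w$, $P|m|\le C|m|$, and $U$ depends only on $x_{\mathcal A_1}$,
$$
\int_{U^c}|m||g|\,d\rho\le Cw^{-1}\int_{U^c}|m||f-\bar f|\,d\rho=O(w^3).
$$
With Lemma 2(c), this gives $\int_{U_0^c}|g|\,d\rho=o(w)$. So $G=0$ for $|t|>1$, and $G\in\mathbb H_S$.

Lower semicontinuity in (A.7) and (A.11) yields $\liminf w^{-4}\{J(f)-J(\bar f)\}\ge\mathcal J(G)$. By (A.10), $G=G_S$, and each lower semicontinuous term converges. In particular, $\partial_lg\Rightarrow\partial_lG_S$. The limit does not depend on the subsequence, so the second part of (A.9) holds.

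Finally, let $k_j=1$. From $\lambda D_j(f)=O(w^4)$, (A.4) and Lemma 2(b), we obtain $\|v_j(f)-v_j(\bar f)\|^2=O(w)$. Thus $w^{1/2}v_j(f)\Rightarrow V_j$. Applying Lemma 2(b) to a test function with $\langle V_j,\psi\rangle_\omega\ne0$ gives $w^{-1/2}\|\partial_jf\|\to\|Z_j\|_\omega$. This proves the first part of (A.9). ∎

**Proof of Theorem 2.** If $\mathcal A^H=S$, increasing the weights outside $S$ leaves $G^*$ unchanged. Each ray $\{(\pi_S,c\pi_{S^c}):c>0\}$ therefore contains at most one irregular point with $\mathcal A^H=S$. The irregular points form a Borel set, by the continuity in Theorem 1. Fubini's theorem shows that this set is null.

Now let the weights be regular, with constant $c<1$, and put $S=\mathcal A^H$. Then $G_S=G^*$, and $\mathcal A(f_S)=S$ for small $\lambda$ by (A.9). Define $V_l=\partial_lG^*/\|\partial_lG^*\|_\omega$ for $l\in S\setminus\mathcal A_1$. By (A.9) and Lemma 2, the residual $r$ of $f_S$ satisfies
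$$
w^{-2}r\Rightarrow R_S:=b_Sh^2t^21_{\{|t|<1\}}+\sum_{j\in S}\pi_j\ell_j^SV_j,\qquad P_SR_S=0.
$$

The function $G^*$ also minimizes (2.5) with the reduced weights, since the new minimizer lies in $\mathbb H_S$, where the two functionals agree. Let $\Psi$ be smooth and compactly supported in $|t|<1$, and put $\Psi'=\Psi-P_S\Psi$. The first-order condition in direction $\Psi'$ is
$$
\langle R,\Psi'\rangle_\omega-\tfrac13\langle h\partial_tG^*,\partial_t\Psi'\rangle_\omega-\sum_{l\in S\setminus\mathcal A_1}\pi_l\langle V_l,\partial_l\Psi'\rangle_\omega\le c\sum_{l\notin S}\pi_l\|\partial_l\Psi\|_\omega.
$$
The second term vanishes because $P_S\Psi'=0$. By (A.1), $\langle V_l,\partial_l\Psi'\rangle_\omega=-\langle\ell_l^SV_l,\Psi'\rangle_\omega$. Moreover, $b_S-b_{\mathcal A_1}$ and $\ell_j^S-\ell_j^{\mathcal A_1}$ depend only on $x_S$. The left side thus equals $\langle R_S,\Psi'\rangle_\omega$, and
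$$
\langle R_S,\Psi\rangle_\omega\le c\sum_{l\notin S}\pi_l\|\partial_l\Psi\|_\omega. \tag{A.12}
$$
Since $R_S=0$ for $|t|>1$, density extends (A.12) to every $\Psi\in L^2(\omega)$ for which the right side is finite.

Suppose that $N=\sum_{l\notin S}\pi_l\|\partial_lf_\lambda\|>0$ along a sequence $\lambda\to0$, and put $g=w^{1/2}(f_\lambda-P_Sf_\lambda)/N$. By (A.1), (A.3) and Lemma 2(a), a subsequence satisfies $g\rightharpoonup\Psi$, with $\sum_{l\notin S}\pi_l\|\partial_l\Psi\|_\omega\le1$. By (A.7), $\lambda N\le\langle r,f_\lambda\rangle$. Hence
$$
1\le w^{-1}\langle w^{-2}r,g\rangle\to\langle R_S,\Psi\rangle_\omega\le c,
$$
a contradiction. So $\mathcal A(f_\lambda)\subseteq S$ for small $\lambda$, and Theorem 1 gives equality. ∎

**Proof of Corollary 1.** Here $P_{\mathcal A_1}R=0$. A function with $\partial_lG=0$ therefore has $\langle R,G\rangle_\omega=0$, so $\partial_lG^*=0$ exactly when $G^*=0$. This occurs exactly when $\langle R,G\rangle_\omega\le\pi_l\|\partial_lG\|_\omega$ on $\mathbb H$. Integration by parts gives
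$$
\langle R,G\rangle_\omega=-\Big\langle\rho^{-1}\int_0^{x^l}R\rho\,dx^l,\ \partial_lG\Big\rangle_\omega.
$$
The functions $\partial_lG$ are dense in $L^2(\omega)$ on $|t|<1$, so the condition is $\kappa\le\pi_l$. Weights with $\pi_l\ne\kappa$ are thus regular, and Theorem 2 applies. ∎

**Proof of Proposition 1.** Let $f=f_\lambda$. By independence, the contraction $P_{-l}$ commutes with $\partial_j$ for $j\ne l$. Therefore
$$
\lambda\pi_l\|\partial_lf\|\le\langle m,f-P_{-l}f\rangle=-\langle M_l,\partial_lf\rangle,
$$
because $J(f)\le J(P_{-l}f)$. Since $\partial_lf=0$ off $U$,
$$
l\in\mathcal A(f)\quad\text{implies}\quad\lambda\pi_l\le\|M_l1_U\|. \tag{A.13}
$$

For $\delta>0$, put $\zeta=\min\{1,(1-f\operatorname{sign}m)/\delta\}$ and $u=f+\delta m^3\zeta$. Then $u\in H^1$ and $|u|\le1$. Moreover, $\partial_ju=a\,\partial_jf+3\delta m^2\zeta\,\partial_jm$ for a function $a$ with values in $[0,1]$. The inequality $J(f)\le J(u)$ gives
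$$
\|m^2\zeta\|^2\le\int m^4\zeta\,d\rho\le3\lambda\|m^2\zeta\|\sum_j\pi_j\|\partial_jm\|_\infty.
$$
Letting $\delta\to0$ yields $\|m^21_U\|\le3\lambda\sum_j\pi_j\|\partial_jm\|_\infty$. So $\|M_l1_U\|<\lambda\pi_l$, and (A.13) completes the proof. ∎

**Proof of Theorem 3.** Passing to subsequences, we may assume that the weights in $\mathcal A_0$ converge.

(i) The second assertion follows from Lemma 2. For the first, note that $f=f_{\mathcal A_0}$ is an unrestricted minimizer for the pair $(x_{\mathcal A_0},y)$. This pair satisfies Assumption 1, with all variables of order zero. By Lemma 2, $\mathcal A(f)=\mathcal A_0$ and $U$ lies in a layer. In the full model, therefore, $\|r\|\le Cw^{3/2}$. For $|u|\le1$, (A.7) and (A.1) give
$$
J(u)-J(f)\ge w^{3/2}\sum_{l\notin\mathcal A_0}(w\pi_l-C)\|\partial_lu\|.
$$
For small $\lambda$, every minimizer is thus a choice of $f_{\mathcal A_0}$.

(ii) Here $\pi_l\asymp w^{\beta-2}$ outside $\mathcal A_0$, so Lemma 2(a) applies. If $k_l>\beta$, choose an integer $k$ with $\beta<k\le k_l$. Then $\|M_l1_U\|\le Cw^{k+1/2}=o(\lambda\pi_l)$, and (A.13) removes $x^l$.

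Suppose that $1\le k=k_l<\beta$, and that $f=f_\lambda$ omits $x^l$ along a sequence $\lambda\to0$. The function $e=(m-P_{-l}m)/(P_{-l}m)^k$ is smooth and satisfies $P_{-l}e=0$. It is not identically zero on $\Gamma$, because its tangential derivative $\partial_le=\partial_lm/(P_{-l}m)^k$ is not.

Take a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$, and perturb $f$ in the direction $\phi=\chi(f)e$. By Lemma 2(a),
$$
w^{-k-1}\langle m,\phi\rangle\to\int e^2(P_{-l}m/\tau)^k\,t^k\chi(\Phi(t))\,d\omega>0.
$$
For $j\in\mathcal A(f)$, we have $\langle v_j,\partial_j\phi\rangle=0$, since $P_{-l}\partial_j\phi=0$. Every other $j$ lies outside $\mathcal A_0$ and has $\|\partial_j\phi\|\le Cw^{1/2}$. Optimality then requires $w^{k+1}\le C\lambda w^{\beta-2}w^{1/2}=Cw^{\beta+1}$, which contradicts $k<\beta$. ∎

### A.3. Concentration inequalities

**Proof of Theorem 4.** By Theorem 1, $\|\partial_jf_\lambda\|\le Cw^{-1/2}$, and $\mu_j\ge cw^3$ for all selected $j$. Since $U$ lies in a layer, the right side of (A.6) is bounded. Hence $\|f_\lambda\|_{H^2}\le Cw^{-3/2}=C\lambda^{-3/5}$. By the condition on $a_K$, some $g\in\mathcal H_K$ satisfies
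$$
\|g-f_\lambda\|_{H^1}+\lambda_0^{1/2}\|g\|_K=o(\lambda^2).
$$
Comparison with the zero function gives $\|\hat f\|_K\le\lambda_0^{-1/2}$, and $g$ eventually lies in the same ball.

On this ball, the empirical and population hinge risks differ uniformly by $O_p((n\lambda_0)^{-1/2})=o_p(\lambda^2)$. This follows from symmetrization, contraction, and the $O(n^{-1/2})$ Rademacher complexity of the unit ball of a bounded kernel (Bartlett and Mendelson (2002)).

Next, $\partial_lf(x)=\langle f,\partial_lK_x\rangle_K$, with $\|\partial_lK_x\|_K$ bounded. The sample mean of the operators $\partial_lK_{x_i}\otimes\partial_lK_{x_i}$ has mean squared Hilbert–Schmidt error $O(1/n)$. As in Lemma 2 of He, Lv and Wang (2020), it follows that, uniformly on the ball,
$$
\big|\|\partial_lf\|_n-\|\partial_lf\|\big|\le\big|\|\partial_lf\|_n^2-\|\partial_lf\|^2\big|^{1/2}=O_p(\lambda_0^{-1/2}n^{-1/4})=o_p(\lambda). \tag{A.14}
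$$
Comparing $\hat f$ with $g$ in (2.1) now gives $J(\hat f)\le\min J+o_p(\lambda^2)$.

Let $f'$ minimize (2.2) for other fixed weights $\pi'$, and call that criterion $J'$. Adding the inequalities $J(\hat f)\le J(f')+o_p(\lambda^2)$ and $J'(f')\le J'(\hat f)$ gives
$$
\sum_l(\pi_l-\pi_l')\big(\|\partial_l\hat f\|-\|\partial_lf'\|\big)\le o_p(\lambda). \tag{A.15}
$$
First change a single weight $\pi_l$ by $\pm\epsilon$. Then (A.15) places $\|\partial_l\hat f\|$ between the two resulting population norms, up to $o_p(\lambda)$. Theorem 1, the continuity of its limits, and (A.14) prove the first assertion. In particular, $P(\mathcal A^H\subseteq\hat{\mathcal A})\to1$.

For regular weights with constant $c$, multiply all weights outside $\mathcal A^H$ by some $c'\in(c,1)$. The new weights are regular and have the same $\mathcal A^H$. By Theorem 2, $\partial_lf'=0$ for all $l\notin\mathcal A^H$ when $\lambda$ is small. Then (A.14) and (A.15) give $\|\partial_l\hat f\|_n=o_p(\lambda)$ for these $l$. Hence $P(\hat{\mathcal A}=\mathcal A^H)\to1$. ∎
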